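# FHash: The Asymptotically Optimal Variance of Unbiased Jaccard Hashing on Sparse Sets in a Finite Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing estimates Jaccard similarity by the fraction of $k$ bins in which two sketches collide. Amortization Hashing (AHash) has variance at most that of densified One Permutation Hashing, and SuperMinHash roughly halves the MinHash variance on sparse sets. We ask how small the variance of an unbiased collision estimator can be when the universe has $D$ elements.

Fix the union size $u\ge3$, and let $k,D\to\infty$ with $k/D\to\rho\in(0,1]$. We prove that the optimal variance is $\Phi(\rho)+O(u^{-1/2})$ times the MinHash variance, where $\Phi$ is given explicitly by the zeros of the Bessel function $J_0$. The function is below $3/8$, and it equals $1/4$ exactly when $\rho\ge0.6916\ldots$.

The upper bound comes from *Frame Hashing (FHash)*, which uses a table tuned to $u$. A second table beats SuperMinHash simultaneously for all union sizes up to any fixed bound. The results are asymptotic, and the constructions require very large $k$.

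## 1 Introduction

### 1.1 Background

MinHash (Broder, 1997) represents a subset of $[D]=\{1,\dots,D\}$ by $k$ values. The fraction $\hat J$ of positions in which two representations agree is an unbiased estimator of $J=|S_1\cap S_2|/|S_1\cup S_2|$. This estimator is an inner product of one-hot vectors, which makes it useful for linear learning.

Write $u=|S_1\cup S_2|$. For $0<J<1$, define the **variance factor** $\alpha$ by
$$\operatorname{Var}(\hat J)=\alpha\,\frac{J(1-J)}k .$$
Independent permutations give $\alpha=1$.

### 1.2 Prior Art and Their Limitations

**Densification and amortization are fast, but asymptotically gain nothing over MinHash on very sparse sets.** One Permutation Hashing (Li et al., 2012) cuts the universe into $k\le D$ bins. Optimal densification (OOPH; Shrivastava, 2017) fills each empty bin from a random occupied one. AHash (Anonymous) first shares values within pairs of bins, and its main theorem is $\operatorname{Var}(\hat J_{AHash})\le\operatorname{Var}(\hat J_{OOPH})$.

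In both methods, at least $k-2u$ bins are filled by copying. With fully random copying, these bins collide independently with a common conditional probability $J'$ of mean $J$. Hence
$$\operatorname{Var}\hat J\ge\operatorname{Var}J'+(1-2u/k)\,E[J'(1-J')]/k,$$
which gives $\alpha\ge1-2u/k$. Li et al. (2019) and Li & Li (2021b) refine the copying step.

**SuperMinHash reaches about one half.** Ertl (2017) spreads each element's priorities evenly over the bins, an idea related to that of Dahlgaard et al. (2017). For fixed $u$, his formula (7) gives $\alpha\to(u-1)/(2u-1)$. This is the smallest published factor we know of for large fixed $u$.

**C-MinHash benefits from a finite universe, but does not go below SuperMinHash.** C-MinHash (Li & Li, 2021a) applies one random permutation and then circulant shifts of a second. For fixed $u$ and $k/D\to\rho\le1$, the formula of Kang et al. (2026) gives $\alpha\to1-\rho u/(2u-1)$.

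### 1.3 Our Solution: Frame Hashing

Let $j_1<j_2<\cdots$ be the positive zeros of $J_0$, and put
$$\Phi(\rho)=\frac14+\max_{t\ge0}\left\{\sum_{m\ge1}\Big(\frac2{j_m^2}-t\Big)_+^2-\frac{(t-\rho/2)^2}{\rho}\right\}.\tag{1}$$
Let $\alpha^*(k,D,u)$ be the best variance factor that an unbiased sketch can guarantee for all pairs with union size $u$.

**Main result (Theorems 3 and 4).** *There is an absolute constant $C$ such that, for fixed $u\ge3$ and $\rho\in(0,1]$, as $k,D\to\infty$ with $k/D\to\rho$,*
$$\Phi(\rho)-\frac C{\sqrt u}\le\liminf\alpha^*(k,D,u)\le\limsup\alpha^*(k,D,u)\le\Phi(\rho)+\frac C{\sqrt u}.$$

For large $u$, the decomposition of Hoeffding (1948) splits the MinHash variance into four parts.

- Single elements contribute $1/2$. Balancing each element over the bins removes this part, as in SuperMinHash and Latin hypercube sampling (Stein, 1987).
- Antisymmetric pair interactions contribute $1/8$. We cancel them using the low-order digits of the priorities.
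- Symmetric pair interactions contribute $1/8$. We reduce them by arranging the bins according to a tight frame in $\mathbb R^D$.
- Larger interactions contribute $1/4$, and this part remains.

The symmetric part leads to the weighted form of the Welch (1974) bound, studied by Casazza et al. (2006). The main difficulty is to realize the optimal frames by actual priorities. We do this with the equidistribution theory of Gauss sums (Weil, 1952; Katz, 1988).

### 1.4 Key Contributions

1) We construct balanced tables that approximately reproduce the pair energies of any matrix model (Theorem 2).

2) In the limit above, we attain $\Phi(\rho)+O(u^{-1/2})$ for a prescribed $u$. We also give one sketch that lowers the SuperMinHash factor by more than $1/8$ for every $2\le u\le u_0$, where $u_0$ is fixed (Theorem 3).

3) We prove a lower bound for all unbiased sketches that matches up to $O(u^{-1/2})$ (Theorem 4).

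## 2 Preliminaries

### 2.1 Formal Definitions of Sketches

A *sketch* is a random tuple $(h_1,\dots,h_k)$ of maps on the nonempty subsets of $[D]$, with arbitrary values. It is *unbiased* if
$$\hat J(S_1,S_2)=\frac1k\sum_{i=1}^k1\{h_i(S_1)=h_i(S_2)\}$$
has mean $J$ for all $S_1,S_2$. The number $\alpha^*(k,D,u)$ is the infimum, over unbiased sketches, of the largest $\alpha$ among pairs with union size $u$ and $0<J<1$.

### 2.2 Kernels

Let $H$ be the space of mean-zero functions in real $L^2[0,1]$. Let $H_L\subset H$ consist of the functions that are constant on each of $L$ equal cells. For matrices and operators, $\|\cdot\|$ is the Frobenius (Hilbert–Schmidt) norm.

Put $w_u(s)=(1-s)^{u-2}$. Let $K_u^+$ and $K_u^-$ be the compressions to $H$ of the kernels
$$\tfrac12w_u(\max(s,t))\qquad\text{and}\qquad\tfrac12\operatorname{sign}(s-t)\,w_u(\max(s,t)).$$
We have $K_2^+=0$, and terms containing $K_u^+$ are omitted when $u=2$. For $u\ge3$,
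$$\langle\varphi,K_u^+\varphi\rangle=-\tfrac12\int_0^1w_u'(z)\Big(\int_0^z\varphi\Big)^2dz,$$
so $K_u^+$ is positive definite. It has finite trace by Mercer's theorem.

For a positive semidefinite $K$ with eigenvalues $\lambda_m$, define
$$\Psi_\rho(K)=\max_{t\ge0}\Big\{\sum_m(\lambda_m-t)_+^2+2t\operatorname{tr}K-\frac{t^2}\rho\Big\}.\tag{2}$$
The derivative of the expression in braces is $2(\sum_m\min(\lambda_m,t)-t/\rho)$. If $K$ has rank greater than $1/\rho$, the maximizer is therefore the unique positive solution of
$$\sum_m\min(\lambda_m,t)=t/\rho.\tag{3}$$

### 2.3 Matrix Models

A *model of ratio $\rho$* on a finite-dimensional space $E\subset H$ is a linear map $\varphi\mapsto B_\varphi\in\mathbb R^{n\times n'}$ with $n'=\rho n$ and $\|B_\varphi\|^2=n'\|\varphi\|^2$. For an orthonormal basis $(\varphi_m)$ of $E$, write $B_m=B_{\varphi_m}$ and
$$B[K]=\sum_{m,m'}\langle\varphi_m,K\varphi_{m'}\rangle B_mB_{m'}^{\mathsf T},\qquad |K|_B=\frac{\|B[K]\|}{\sqrt{n'}}.$$
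These do not depend on the basis. A block-diagonal sum of equally sized models has the average of their values of $|K|_B^2$. In particular, we may always take $n$ even.

## 3 Algorithm

### 3.1 Frame Hashing

FHash uses a fixed table $T$ with $D'\ge D$ rows, $k'\ge k$ columns and entries in $[L]\cup\{*\}$. The table is constructed in Appendix A.

**Algorithm 1: FHash**

1. Draw a uniform injection $\pi:[D]\to[D']$, a uniform set of $k$ columns, and uniform values $U_i(e)\in[0,1]$, all independently. These choices are shared by all input sets.
2. For each selected column $i$ and each $e\in S$, compute the priority
$$X_i(e)=\begin{cases}\big(T[\pi(e),i]-1+U_i(e)\big)/L&\text{if }T[\pi(e),i]\ne*,\\U_i(e)&\text{otherwise.}\end{cases}$$
3. Output $h_i(S)=\arg\min_{e\in S}X_i(e)$.

No bin is empty, so no densification is needed.

### 3.2 Time and Memory Overhead

Hashing takes $O(k|S|)$ lookups. This is $O(k)$ for sets of bounded size, but slower than AHash for large sets. For fixed accuracy, the table has a bounded number of circulant blocks and occupies $O(D)$ words. Its construction uses a long chain of primes, and we give no effective bound on the required $k$.

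## 4 Comparison of Accuracy

We ran no experiments. Table 1 evaluates the formulas, letting first $k\to\infty$ and then $u\to\infty$.

Table 1: Limiting variance factors.

| $\rho=k/D$ | 0.1 | 0.25 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|
| OOPH, AHash | ≥1 | ≥1 | ≥1 | ≥1 | ≥1 |
| C-MinHash | 0.950 | 0.875 | 0.750 | 0.650 | 0.500 |
| SuperMinHash | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| FHash, untuned (upper bound) | 0.363 | 0.344 | 0.313 | 0.288 | 0.250 |
| FHash, tuned (optimal) | 0.350 | 0.315 | 0.268 | 0.250 | 0.250 |

Rayleigh's identities $\sum j_m^{-2}=1/4$ and $\sum j_m^{-4}=1/32$ show that $\Phi<3/8$ and that $\Phi(\rho)\to3/8$ as $\rho\to0$. If $\rho\ge4/j_1^2=0.6916\ldots$, then $t=\rho/2$ solves (3) for $\lambda_m=2/j_m^2$, so $\Phi(\rho)=1/4$. For smaller $\rho$, substituting the same $t$ in (1) shows that $\Phi(\rho)>1/4$.

## 5 Conclusion

For sets of fixed size and $k/D\to\rho\in(0,1]$, the optimal variance factor of unbiased collision estimators is $\Phi(\rho)+O(u^{-1/2})$. We leave open the exact value for each $u$ and the construction of tables of practical size.

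# A Theoretical Analysis

**Theorem 1 (Unbiased Estimator).** *For every table, every bin of FHash collides with probability $J$.*

**Proof A.1.** In a given bin, the priorities of the elements of $S_1\cup S_2$ are exchangeable and almost surely distinct. Their minimizer is therefore uniform, and the bin collides exactly when it lies in $S_1\cap S_2$. ∎

To build the table we need Gauss sums. Let $\psi$ be a nontrivial additive character of $\mathbb F_p$, and let $\lambda$ be a nontrivial multiplicative character, with $\lambda(0)=0$. The number $\gamma(\lambda)=p^{-1/2}\sum_x\lambda(x)\psi(x)$ lies on the unit circle $\mathbb T$.

**Lemma 1 (Prescribing Gauss Sums).** *Let $\eta>0$.*

*(a) Fix $r$. For all large $p$, every $\psi$, and all distinct multiplicative characters $\chi_1,\dots,\chi_r$, the vectors $(\gamma(\lambda\chi_j))_{j\le r}$ are $\eta$-dense in $\mathbb T^r$. Here $\lambda$ ranges over the characters for which every $\lambda\chi_j$ is nontrivial.*

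*(b) Fix an odd prime $\ell$ and $z_1,\dots,z_{\ell-1}\in\mathbb T$ with $z_{\ell-j}=\bar z_j$. For all large $x$ there are a prime $p\in[x,(1+\eta)x]$ with $p\equiv3\pmod4$, a character $\chi$ of order $\ell$, and a choice of $\psi$, such that $|\gamma(\chi^j)-z_j|<\eta$ for all $j$.*

**Proof A.2.** Part (a) follows from Katz (1988, Theorem 9.5), which says that these vectors become equidistributed as $p\to\infty$, for any choices of $\psi$ and the $\chi_j$.

For (b), let $\mathfrak p$ range over the degree-one primes of $\mathbb Q(\zeta_\ell)$ not dividing $\ell$. Let $\chi$ be the $\ell$-th power residue symbol modulo $\mathfrak p$, and choose $\psi$ uniformly. We apply Weyl's criterion to $(\gamma(\chi^j))_{1\le j\le(\ell-1)/2}$. Consider a nonconstant monomial $\prod_j(-\gamma(\chi^j))^{n_j}$.

If $\sum jn_j\not\equiv0\pmod\ell$, its average over $\psi$ is zero. Otherwise, by Weil (1952), it is a unitary Hecke character of $\mathfrak p$. Up to sign and indexing, its infinity type is
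$$\Big(\sum_jn_j\big(\{tj/\ell\}-\tfrac12\big)\Big)_{t\in\mathbb F_\ell^*}.$$
The odd function $t\mapsto\{t/\ell\}-\frac12$ has a nonzero coefficient on every odd Dirichlet character, because the corresponding $L$-values at $1$ are nonzero. Its dilates by $1,\dots,(\ell-1)/2$ are therefore linearly independent, and the infinity type is nonzero.

By Hecke (1920), such a character has sum $o(x/\log x)$ over the primes of norm at most $x$. The same holds after twisting by the nontrivial character modulo $4$ of the norm. Primes of higher degree are negligible. The vectors are thus equidistributed among the primes of norm $3$ modulo $4$, whose number is asymptotic to $x/(2\log x)$. Finally, $\gamma(\chi^{-j})=\overline{\gamma(\chi^j)}$ because $\chi(-1)=1$. ∎

Fix an orthonormal basis $\varphi_1,\dots,\varphi_{L-1}$ of $H_L$. For a table $T$, let $N_m(x,i)$ be the value of $\varphi_m$ on cell $T[x,i]$, and let it be $0$ if $T[x,i]=*$. Define $N[K]$ by the same formula as $B[K]$.

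**Theorem 2 (Balanced Tables).** *Let $B$ be an $n\times n'$ model on $H_L$ with $n$ even, and let $\eta>0$. For all large $x$ there are a prime $p\in[x,(1+\eta)x]$ and a table with $D'=np$ rows and $k'=n'p$ columns such that:*

1. *For some $\kappa\ge1-\eta$, each label in $[L]$ has frequency exactly $\kappa/L$ in every row and every column.*
2. *For $i\ne j$, all entries $(N_m^{\mathsf T}N_{m'})_{ij}/D'$ are $O(p^{-1/2})$, with a constant independent of $p$.*
3. *If $\|K\|\le1$, then $\|N[K]\|^2/(k'D'^2)\le|K|_B^2+\eta$.*

**Proof A.3.** Let $\mathcal O\subset\mathbb R^{n\times n'\times(L-1)}$ be the set of tuples $(\sqrt n\,OB_mO')_m$ with $O,O'$ orthogonal. We build a block-circulant table whose Fourier blocks are all close to $\mathcal O\cup\{0\}$. Operators act on vector-valued functions componentwise. The symbol $\approx$ means within a sup-norm error that can be made as small as we wish.

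*Step 1: a unitary map.* Consider two finite lists of vectors.

- The first contains $(\varphi_m(c_{ab}))_{a,b,m}$ for every label array $c\in[L]^{n\times n'}$. It has mean zero and second-moment matrix $I$.
- The second contains $Z=(z\pm\mathrm i\mathcal Jz)/\sqrt2$, where $z=(\sqrt n\,OB_mO')_m$ and $O,O'$ run over the signed permutation matrices. Here $\mathcal J$ is a fixed antisymmetric orthogonal $n\times n$ matrix acting on the left.

The model property gives $E\,zz^{\mathsf T}=I$, and averaging over the sign gives $E\,ZZ^*=I$. Since $\cos\omega\,I\pm\sin\omega\,\mathcal J$ is orthogonal,
$$\sqrt2\,\operatorname{Re}(e^{\mathrm i\omega}Z)\in\mathcal O\quad\text{for every real }\omega.\tag{4}$$

Choose a large prime $\ell$. Define functions $\theta$ and $Z$ on $\mathbb Z_\ell$ by filling equally many positions with complete copies of the respective lists. Put zeros in the remaining positions, which can be an arbitrarily small fraction. The components of $\theta$ and of $Z$ have the same Gram matrix, so $Z=U\theta$ for some unitary $U$.

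Products of diagonal and circulant unitaries are dense in the unitary group (compare Huhtanen & Perämäki, 2015). Indeed, the complexified Lie algebra of their closure contains all diagonal matrices and the all-ones matrix, and brackets then give every matrix unit. Hence
$$Z\approx\Delta_0C_1\Delta_1\cdots C_r\Delta_r\,\theta,\tag{5}$$
with $\Delta_j$ diagonal and $C_j$ circulant. By padding with identities, we may assume that $r$ is a power of two.

*Step 2: halving the number of circulants.* Take a large prime $q\equiv1\pmod\ell$ and a character $\chi(x)=e^{2\pi\mathrm i\operatorname{ind}(x)/\ell}$ of order $\ell$. Lift a function $g$ on $\mathbb Z_\ell$ to $\mathbb F_q$ by
$$\iota g(x)=g(\operatorname{ind}x),\qquad\iota'g(x)=g(-\operatorname{ind}x),\qquad\iota g(0)=\iota'g(0)=0.$$
Lifting repeats every value equally often and adds one zero.

Let $\mathcal Fg(\xi)=q^{-1/2}\sum_xg(x)\psi(x\xi)$. For a nontrivial character $\lambda$ we have $\mathcal F\lambda=\gamma(\lambda)\bar\lambda$. Expanding $g$ in characters gives, for $\lambda\notin\langle\chi\rangle$,
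$$\mathcal F(\lambda\cdot\iota g)=\bar\lambda\cdot\iota'(G_\lambda g),\tag{6}$$
where $G_\lambda$ is the circulant with eigenvalues $\gamma(\lambda\chi^j)$. For mean-zero $g$, (6) also holds with $\lambda=1$.

Let $\Delta=\operatorname{diag}(d)$ be unitary. Put $M=\lambda\bar\mu\cdot\iota'd$ on $\mathbb F_q^*$ and $M(0)=1$. Two applications of (6) give the exact identity
$$\bar\mu\cdot\mathcal F^{-1}M\mathcal F(\lambda\cdot\iota g)=\iota(G_\mu^{-1}\Delta G_\lambda g).$$
The left side uses only one circulant on $\mathbb F_q$. All diagonal factors may be given the value $1$ at zero, so they are unitary.

For large $q$, Lemma 1(a) lets $G_\lambda$ and $G_\mu^{-1}$ approximate any circulant unitaries on $\mathbb Z_\ell$. Since $\ell$ is fixed before $q$, the approximation can be arbitrarily good in sup norm. Apply this to consecutive pairs of circulants in (5). We obtain (5) for $\iota\theta$ and $\iota Z$, with $r/2$ circulants.

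Repeat, and rename the last prime $\ell$ and the lifted functions $\theta,Z$. We reach $Z\approx\Delta_0C\Delta_1\theta$. The function $\theta$ still has mean exactly zero.

*Step 3: one real circulant.* By Lemma 1(b), choose a large prime $q\equiv3\pmod4$ with $G_1\approx I$ on mean-zero functions. Let $\epsilon$ be its quadratic character, so $\epsilon(-1)=-1$. Apply Lemma 1(a) to the $2\ell$ characters $\chi^j$ and $\epsilon\chi^j$. This gives $\lambda$ with $G_\lambda^{-1}\approx C$ and $G_{\lambda\epsilon}^{-1}\approx\mathrm iC$.

Write $\Delta_1=\operatorname{diag}(d)$. Put $M=\bar\lambda\cdot\iota'd$ on the nonzero squares, and extend it by $M(-\xi)=\overline{M(\xi)}$ and $M(0)=1$. Then $C'=\mathcal F^{-1}M\mathcal F$ is a real orthogonal circulant. Since $\iota\theta$ is real,
$$\begin{aligned}C'\iota\theta&=\operatorname{Re}\,\mathcal F^{-1}\big[(1+\epsilon)\bar\lambda\cdot\iota'(\Delta_1G_1\theta)\big]\\&=\operatorname{Re}\big[\lambda\cdot\iota(G_\lambda^{-1}\Delta_1G_1\theta)+\lambda\epsilon\cdot\iota(G_{\lambda\epsilon}^{-1}\Delta_1G_1\theta)\big]\\&\approx\operatorname{Re}\big[\lambda(1+\mathrm i\epsilon)\cdot\iota(\Delta_0^{-1}Z)\big].\end{aligned}$$
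By (4), every value of the last function lies in $\mathcal O\cup\{0\}$.

*Step 4: the table.* Apply Lemma 1(b) with order $q$ and with the eigenvalues of $C'$ as targets. This gives a prime $p$ in the required interval. Let $\Theta$ be the lift of $\iota\theta$ to $\mathbb F_p$. By (6), every value of $\mathcal F\Theta$ is close to $\mathcal O\cup\{0\}$.

Each nonzero value $\Theta(z)$ encodes a label array $c(z)$. If $\Theta(z)=0$, let all entries of $c(z)$ be $*$. Define
$$T[(a,z),(b,t)]=c_{ab}(z-t).$$
Every label array occurs equally often, and large primes keep the fraction of zeros below $\eta$. This proves property 1.

Columns $(b,t)$ and $(b',t)$ with $b\ne b'$ have correlation exactly zero. For $t\ne t'$, expand $\Theta$ in the $q-1$ nontrivial characters of order $q$. The resulting Jacobi sums have modulus at most $\sqrt p$, which proves property 2.

Finally, the Fourier transform block-diagonalizes all the $N_m$ at once, with blocks $\sqrt p\,(\mathcal F\Theta)_m(\xi)$. A point of $\mathcal O$ contributes $p^2n^2n'|K|_B^2$ to $\|N[K]\|^2$. There are $p$ blocks and $k'D'^2=p^3n^2n'$, so property 3 follows by continuity. ∎

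Next we identify what the model should minimize. Number the elements of the union $1,\dots,u$. Put $\sigma_a=1-J$ on the intersection and $\sigma_a=-J$ elsewhere, and let $v=J(1-J)$. Then $\sum\sigma_a=0$ and $\sum\sigma_a^2=uv$, so
$$\sum_{a<b}(\sigma_a+\sigma_b)^2=u(u-2)v,\qquad\sum_{a<b}(\sigma_a-\sigma_b)^2=u^2v.\tag{7}$$
Define $y(s_1,\dots,s_u)=\sigma_{\arg\min_as_a}$ on $[0,1]^u$. It has mean zero and squared norm $v$.

**Lemma 2 (Splitting the Variance).** *The Hoeffding component of $y$ on $\{a,b\}$ is the kernel*
$$K_{ab}=-\frac u{u-2}(\sigma_a+\sigma_b)K_u^+-(\sigma_a-\sigma_b)K_u^-.$$
*The components of order at least three have total squared norm $v\frac{u-2}{2(2u-1)}$. Moreover,*
$$\|K_u^+\|^2=\frac{(u-2)^2}{4u^2(u-1)(2u-1)},\quad\|K_u^-\|^2=\frac1{4(u-1)(2u-1)},\quad\operatorname{tr}K_u^+=\frac{u-2}{2u(u-1)}.\tag{8}$$
*For $u\ge3$, uniformly in $\rho\in(0,1]$,*
$$\tfrac14+u^2\Psi_\rho(K_u^+)-\tfrac\rho4=\Phi(\rho)+O(u^{-1/2}).\tag{9}$$

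**Proof A.4.** The case $u=2$ is immediate. For $u\ge3$, let $\bar\sigma=-(\sigma_a+\sigma_b)/(u-2)$. Then
$$E[y\mid s_a=s,s_b=t]=\bar\sigma+(\sigma_a-\bar\sigma)w_u(s)1\{s<t\}+(\sigma_b-\bar\sigma)w_u(t)1\{t<s\}.$$
Removing functions of one variable gives $K_{ab}$.

Before compression, both kernels have squared norm $1/(4(u-1)(2u-3))$. Their row means are $\frac12[sw_u(s)\pm(1-s)^{u-1}/(u-1)]$. Beta integrals now give (8).

Up to a constant, $E[y\mid s_a=s]=\sigma_a\frac u{u-1}(1-s)^{u-1}$. Order one therefore contributes $uv/(2u-1)$. By (7) and (8), order two contributes $uv/(2(2u-1))$. Subtracting both from $v$ gives the higher orders.

For (9), rescale the variables by $u$. The uncompressed kernel of $uK_u^+$ becomes $\frac12(1-\max(x,x')/u)_+^{u-2}$ on $[0,\infty)^2$. This is within $O(1/u)$ in norm of $\frac12e^{-\max(x,x')}$. By the formula for the row means, compression changes it by $O(u^{-1/2})$.

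If $\varphi$ is an eigenfunction of the limit kernel with eigenvalue $\lambda$, then $g(x)=\int_0^x\varphi$ satisfies $g''+e^{-x}g/(2\lambda)=0$. The condition $g'\in L^2$ forces $g\propto J_0(\sqrt{2/\lambda}\,e^{-x/2})$, and $g(0)=0$ gives $\lambda=2/j_m^2$. All these values occur, since their sum equals the trace $1/2$.

By the Hoffman–Wielandt inequality, the eigenvalues of $uK_u^+$ are within $O(u^{-1/2})$ of these values in $\ell^2$. The traces differ by $O(1/u)$, and both maximizers in (2) lie in $[0,1/2]$. Since $\Psi_\rho$ is homogeneous of degree two, (9) follows. ∎

**Lemma 3 (The Symmetric Part).**

*(a) If $M_1,\dots,M_k$ are positive semidefinite $D\times D$ matrices with a common spectrum, then $\|\sum_iM_i\|^2\ge k\Psi_{k/D}(M_1)$.*

*In (b) and (c), $\rho\in(0,1]$ is rational and $E\subset H$ has finite dimension greater than $1/\rho$.*

*(b) For each $u\ge3$, some model of ratio $\rho$ on $E$ has $|K_u^+|_B^2\le\Psi_\rho(K_u^+)$.*

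*(c) For each $\eta>0$, some model of ratio $\rho$ on $E$ satisfies, for all $u$,*
$$|K_u^+|_B^2\le\rho(\operatorname{tr}K_u^+)^2+(1-\rho+\eta)\|K_u^+\|^2.$$

**Proof A.5.** Parts (a) and (b) are the frame-potential minimization of Casazza et al. (2006). We include short proofs.

(a) Write each $M_i$ as a sum of its rank-one spectral terms, with weights $\lambda_m$. Let $\mu_1\ge\dots\ge\mu_D$ be the eigenvalues of $\sum M_i$. This matrix dominates the sum of any $r$ of the terms, which has rank at most $r$. Hence $(\mu_l)$ weakly majorizes the list of all weights, and
$$\sum_l(\mu_l-t)_+^2\ge k\sum_m(\lambda_m-t)_+^2.$$
Now sum the inequality $\mu_l^2\ge(\mu_l-t)_+^2+2t\mu_l-t^2$ over $l$.

(b) Use an eigenbasis of the compression of $K_u^+$ to $E$, with eigenvalues $\lambda_m>0$. Let $t$ solve (3), and choose integers with $n'=\rho n$. The numbers $\min(\lambda_m,t)/t$, each repeated $n'$ times, lie in $[0,1]$ and sum to $n$. By Horn (1954), any such list is the diagonal of a real orthogonal projection of rank $n$. Equivalently, there are $n\times n'$ matrices $B_m$ with unit columns such that
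$$\sum_m\min(\lambda_m,t)B_mB_m^{\mathsf T}=tI.$$
This identity forces every column of weight $t$ to be orthogonal to all other columns. Therefore
$$\frac1{n'}\Big\|\sum_m\lambda_mB_mB_m^{\mathsf T}\Big\|^2=\frac{t^2}\rho+2t\sum_m(\lambda_m-t)_++\sum_m(\lambda_m-t)_+^2.$$
By (3), this is $\Psi_\rho$ of the compression, which is at most $\Psi_\rho(K_u^+)$ by interlacing. The block-diagonal sum over all sign patterns $(\pm B_m)_m$ is a model with the same value.

(c) Take $\dim E$ anticommuting real symmetric orthogonal matrices $\Gamma_m$, of a large size $n$ for which $n'=\rho n$ is an integer. Let $B_m$ consist of $n'$ columns of $\Gamma_m$, with the same column set for all $m$. This is a model.

Let $K$ be the compression of $K_u^+$ to $E$. Then $B[K]$ is a sum of $n'$ matrices chosen from a list of $n$. Each has norm $\|K\|$, and all $n$ add up to $(\operatorname{tr}K)I$. For a uniform column set, the variance formula for sampling without replacement gives
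$$E|K|_B^2\le\rho(\operatorname{tr}K)^2+(1-\rho)\tfrac n{n-1}\|K\|^2.$$
Take the block-diagonal sum over all column sets. ∎

We now cancel the antisymmetric part. Its coefficient at frequency $h$ has order $1/h$, so high frequencies have small total square but unbounded total effect.

Fix $u_0\ge2$, and divide $[0,1]$ into $r=u_0-1$ equal intervals $I_j$. For $h\ge1$, call the orthonormal pair
$$c_{jh}=\sqrt{2r}\cos(2\pi rhx)1_{I_j},\qquad s_{jh}=\sqrt{2r}\sin(2\pi rhx)1_{I_j}$$
a *plane*. Let $E_\nu$ be spanned by $H_r$ and the planes with $h<\nu$. The union of these spaces is dense in $H$.

**Lemma 4 (The Antisymmetric Part).** *There is a sequence $\tau_\nu\to0$, depending only on $u_0$, with the following property. For every model $B^0$ of ratio $\rho\le1$ on $E_\nu$ and all sufficiently large $L$, some model $B$ of ratio $\rho$ on $H_L$ satisfies*
$$|K_u^+|_B\le|K_u^+|_{B^0}+\tau_\nu,\qquad|K_u^-|_B\le\tau_\nu\qquad(2\le u\le u_0).$$

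**Proof A.6.** Implied constants depend only on $u_0$. Take $n$ even. The kernel of $K_u^-$ is the antisymmetric part of $w_u(s)1\{t<s\}$. Integrating in $t$ and then by parts gives
$$\langle c_{jh},K_u^-s_{jh}\rangle=-\frac1{2\pi h}\int_{I_j}w_u+O(h^{-2}).\tag{10}$$
The $r\times r$ matrix $(\int_{I_j}w_u)$ is invertible, because a polynomial of degree less than $r$ with zero integral on every $I_j$ has $r$ roots. So there are antisymmetric $n\times n$ matrices $Z_j$ with
$$\sum_j\Big(\int_{I_j}w_u\Big)Z_j=-B^0[K_u^-]\qquad(2\le u\le u_0).$$

Choose $\nu'$ so large that, with $\Lambda=\sum_{h=\nu}^{\nu'}1/h$, each $\pi Z_j/(\rho\Lambda)$ has operator norm at most one. Such a matrix is the mean of a random antisymmetric orthogonal matrix: choose suitably biased signs in its canonical $2\times2$ block form.

Independently for each plane with $\nu\le h\le\nu'$, draw such a matrix $R$, and draw a matrix $Q$ consisting of $n'$ uniformly chosen distinct columns of $I_n$. Assign $Q$ to $c_{jh}$ and $RQ$ to $s_{jh}$. These two matrices are Frobenius-orthogonal, and both have operator norm one. Also,
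$$E\big[Q(RQ)^{\mathsf T}-RQQ^{\mathsf T}\big]=-2\pi Z_j/\Lambda.$$
By (10), the sum of the within-plane contributions to $B[K_u^-]$ has mean $-B^0[K_u^-]$, up to an error of norm $O(\sqrt{n'}/\nu)$. Its variance is $O(n'\sum_{h\ge\nu}h^{-2})$. Fix an outcome in which, for every $u\le u_0$, this sum cancels $B^0[K_u^-]$ to within $O(\sqrt{n'/\nu})$.

For large $L$, replace the finitely many basis functions used so far by nearby orthonormal functions in $H_L$. This changes the estimates by an arbitrarily small amount. Complete them to a basis of $H_L$, and assign to each new function any $n\times n'$ matrix with orthonormal columns.

Divide the basis into groups: one for $E_\nu$, one for each selected plane, and singletons. Multiply the matrices of each group by a sign, and take the block-diagonal sum over all sign patterns. The result is a model $B$. If $M_{gg'}$ is the contribution of groups $g,g'$ before the signs are applied, then
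$$n'|K|_B^2=\Big\|\sum_gM_{gg}\Big\|^2+\sum_{g<g'}\|M_{gg'}+M_{g'g}\|^2.$$

Let $P$ project onto the first group and $P_g$ onto group $g$. For a basis function $\varphi$ outside the first group,
$$\|B_{P_gK\varphi}B_\varphi^{\mathsf T}\|\le\sqrt{n'}\,\|P_gK\varphi\|.$$
For $K=K_u^\pm$, the second sum is therefore $O(n'\|K-PKP\|^2)$.

For $K_u^-$, singletons contribute zero, and the first sum was bounded above. For $K_u^+$, positivity bounds the norm of the contribution of all later groups by $2\sqrt{n'}(\operatorname{tr}K_u^+-\operatorname{tr}PK_u^+P)$. After normalization, all these errors tend to zero as $\nu\to\infty$, independently of $B^0$. ∎

**Theorem 3 (Improving Variance).** *Fix $\rho\in(0,1]$ and $\varepsilon>0$, and let $k,D\to\infty$ with $k/D\to\rho$. The following hold for all sufficiently large $k$.*

*(a) For each fixed $u\ge3$, some FHash table gives, on all pairs of union size $u$,*
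$$\alpha\le\frac{u-2}{2(2u-1)}+\frac{u^3}{u-2}\Big(\Psi_\rho(K_u^+)-\rho(\operatorname{tr}K_u^+)^2\Big)+\varepsilon=\Phi(\rho)+O(u^{-1/2})+\varepsilon.$$

*(b) For each fixed $u_0$, a single FHash table gives, for all $2\le u\le u_0$,*
$$\alpha\le\frac{u-2}{2(2u-1)}+(1-\rho)\frac{u(u-2)}{4(u-1)(2u-1)}+\varepsilon.$$

Apart from $\varepsilon$, the bound in (b) lies below the SuperMinHash limit by at least $u^2/(4(u-1)(2u-1))>1/8$.

**Proof A.7.** First let $\rho$ be rational. Take the model of Lemma 3(b) or 3(c) on $E_\nu$, extend it by Lemma 4, and apply Theorem 2. In case (a), use $u_0=u$. We choose $\nu$, then $L$, then $\eta$, and finally let $p\to\infty$.

Use all $k'$ columns for now. The union is sent to a uniform tuple $(x_1,\dots,x_u)$ of distinct rows. Let $Y_i$ be the collision indicator minus $J$. Given the rows, the $Y_i$ are independent, with means
$$\mu_i=\sum_{\mathbf m}\hat y(\mathbf m)\prod_{a=1}^uN_{m_a}(x_a,i).$$
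Here $\varphi_0=1$, $N_0=1$, and $\hat y(\mathbf m)=\langle y,\bigotimes_a\varphi_{m_a}\rangle$. The variance factor $\alpha'$ thus satisfies
$$\alpha'v=\Big(v-\frac1{k'}\sum_iE\mu_i^2\Big)+E\Big(\frac1{\sqrt{k'}}\sum_i\mu_i\Big)^2.\tag{11}$$
Independent rows are distinct with probability $1-o(1)$, so $E\mu_i^2\ge\kappa^u\sum\hat y(\mathbf m)^2-o(1)$. The first term of (11) is therefore arbitrarily small for large $L$ and small $\eta$.

Split $k'^{-1/2}\sum_i\mu_i$ according to the number of nonzero indices in $\mathbf m$. Order zero vanishes because $Ey=0$. Order one vanishes because every row is balanced. Order two is
$$\sum_{a<b}F_{ab}(x_a,x_b),\qquad F_{ab}=N[K_{ab}]/\sqrt{k'}.$$
Call the remainder $R$.

Let $F_{ab}^\circ$ be $F_{ab}$ with its diagonal set to zero, which changes nothing on distinct rows. The last term of (11) is then at most $1+o(1)$ times $E(\sum F_{ab}^\circ+R)^2$, computed with *independent* rows. We use independent rows from here on.

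By column balance, $R$ is orthogonal to every function of two rows, and terms with different supports are orthogonal. In $ER^2$, two distinct columns contribute products of at least three correlations, each $O(p^{-1/2})$. By Lemma 2,
$$ER^2\le v\frac{u-2}{2(2u-1)}+O(k'p^{-3/2}).$$

By row balance, every diagonal entry of $F_{ab}$ equals $\kappa\sqrt{k'}\operatorname{tr}_LK_{ab}$, where $\operatorname{tr}_L$ is the trace of the compression to $H_L$. The row and column means of $F_{ab}^\circ$ are thus $O(p^{-1/2})$, so different pairs $\{a,b\}$ are orthogonal up to $o(1)$. Moreover,
$$E(F_{ab}^\circ)^2=\frac{\|N[K_{ab}]\|^2}{k'D'^2}-\rho\kappa^2(\operatorname{tr}_LK_{ab})^2.$$
Symmetric and antisymmetric matrices are orthogonal. Combining (7) with property 3 of Theorem 2 gives
$$\alpha'\le\frac{u-2}{2(2u-1)}+\frac{u^3}{u-2}\Big(|K_u^+|_B^2-\rho(\operatorname{tr}K_u^+)^2\Big)+u^2|K_u^-|_B^2+\varepsilon',$$
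with $\varepsilon'$ arbitrarily small. Lemmas 2–4 now give both bounds for $\alpha'$.

It remains to treat arbitrary $k$, $D$ and $\rho$. The bounds are continuous in $\rho$, so use a nearby rational ratio $n'/n\le1$. Apply Theorem 2 with $x=\max(D/n,k/n')$. Then $D'\ge D$ and $k'\ge k$, and $k'/k$ can be made arbitrarily close to one. Selecting $k$ columns uniformly gives
$$\alpha=1+\frac{k-1}{k'-1}(\alpha'-1),$$
which completes the proof. ∎

**Theorem 4 (Matching Lower Bound).** *Fix $u\ge3$ and $\rho\in(0,1]$, and let $k,D\to\infty$ with $k/D\to\rho$. For every unbiased sketch and every $1\le a<u$, some pair with union size $u$ and intersection size $a$ has*
$$\alpha\ge\Phi(\rho)-O(u^{-1/2})-o(1).$$
*The implied constant is absolute, and the $o(1)$ is uniform over sketches.*

**Proof A.8.** *Step 1: every bin is a minimum.* This is the completeness principle of Broder & Mitzenmacher (2001), and we prove the form we need.

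The distance $1-J$ satisfies the triangle inequality with equality along $S_1$, $S_1\cup S_2$, $S_2$. The mismatch indicator of each bin satisfies the triangle inequality, so unbiasedness forces equality almost surely. Hence
$$h_i(S_1\cup S_2)\in\{h_i(S_1),h_i(S_2)\}.$$
Distinct singletons almost surely have distinct values. Say that $x$ precedes $x'$ if $h_i(\{x,x'\})=h_i(\{x\})$. Splitting a triple in its three possible ways rules out a directed triangle, so this is a linear order. Writing a set as a union of pairs containing its minimum shows that $h_i$ returns the value of that minimum.

It suffices to fix $k$ orders and bound the mean squared error on a uniformly random pair of sets with the given sizes. Let $x$ be a uniform element of the union, and let $W$ count the bins that it wins. The win counts are exchangeable and sum to $k$. The averaged variance factor is therefore
$$\bar\alpha=\frac{u^2\operatorname{Var}W}{k(u-1)}.\tag{12}$$
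We may assume that $\bar\alpha\le1$.

*Step 2: a tangent bound.* Put $r=u-1$, $M=D-1$ and $b(s)=s^{r-1}(1-s)$. Let $s_i(x)$ be the fraction of the other $M$ elements that follow $x$ in order $i$. Let $s_is_j+\delta_{ij}$ be the fraction that follow it in both orders $i$ and $j$. Given $x$, the probability of winning both bins is $f(s_is_j+\delta_{ij})$, where
$$f(s)=\prod_{l=0}^{r-1}\frac{Ms-l}{M-l}=s^r-\binom r2\frac{b(s)}M+O_u(M^{-2}).$$
This expansion gives
$$f(s_is_j)=f(s_i)f(s_j)-\binom r2\frac{b(s_i)b(s_j)}M+O_u(M^{-2}).$$

For $z\ge0$ and $z+\delta\ge0$, Taylor's formula gives $(z+\delta)^r\ge z^r+rz^{r-1}\delta+|\delta|^r$. Also, $|\delta|^r-O_u(|\delta|/M)\ge-o(1/M)$ uniformly in $\delta$. Consequently,
$$f(s_is_j+\delta_{ij})-f(s_is_j)-r(s_is_j)^{r-1}\delta_{ij}\ge-o(1/M).$$
When $i=j$, the mean of the left side tends to
$$\int_0^1\big(s^r-s^{2r}-rs^{2r-1}(1-s)\big)ds=\frac{u-2}{2u(2u-1)}.$$

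Define $V(x)=\sum_ib(s_i(x))$. For $x'\ne x$, define
$$A(x,x')=\sum_is_i(x)^{r-1}\big(1\{x'\text{ precedes }x\text{ in order }i\}-(1-s_i(x))\big).$$
Since $\delta_{ij}$ is a covariance over $x'$, we have $\sum_{i,j}E[(s_is_j)^{r-1}\delta_{ij}]=E_{x\ne x'}A^2$. Summing over $i,j$ yields
$$\operatorname{Var}W\ge\operatorname{Var}\Big(\sum_if(s_i)\Big)-\binom r2\frac{EV^2}M+rE_{x\ne x'}A^2+\frac{k(u-2)}{2u(2u-1)}-o(k).\tag{13}$$

*Step 3: the negative term.* Since $\bar\alpha\le1$ and $0\le V\le k$, (13) shows that $\sum_if(s_i)$ has variance $O_u(k)$. Its mean is $k/u$, so $\bar z=k^{-1}\sum_is_i^r$ converges to $1/u$ in $L^2$.

The function $z^{1-1/r}-z$ is concave, which gives $V/k\le\bar z^{1-1/r}-\bar z$. Thus
$$\frac{EV^2}{k^2}\le\frac{(u^{1/r}-1)^2}{u^2}+o(1)=O\Big(\frac{\log^2u}{u^4}\Big)+o(1).\tag{14}$$
From (12)–(14),
$$\bar\alpha\ge\frac14+\frac{u^2}kE_{x\ne x'}A^2-O\Big(\frac{\log^2u}u\Big)-o(1).\tag{15}$$

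*Step 4: the dimension constraint.* Extend $A$ to the diagonal by giving the indicator the value $1/2$. Then $A(x,x)=(k\bar z-V)/2$, so (14) gives
$$\frac{u^2}{kD^2}\sum_xA(x,x)^2\le\frac\rho4+O\Big(\frac{\log^2u}{u^2}\Big)+o(1).$$

Symmetrize $A/D$ and compress it to the mean-zero vectors. Neither operation increases the norm. The result is $\sum_iM_i$, where $M_i$ is the compression of
$$\frac1{2D}\min\big(s_i(x),s_i(x')\big)^{u-2}.$$
These matrices are positive semidefinite and have a common spectrum. They discretize $K_u^+$, so their eigenvalues converge in $\ell^2$ to those of $K_u^+$, and their traces converge to its trace. Lemma 3(a) gives $\|A\|^2/(kD^2)\ge\Psi_\rho(K_u^+)-o(1)$.

Subtracting the diagonal and substituting in (15), we obtain
$$\bar\alpha\ge\frac14+u^2\Psi_\rho(K_u^+)-\frac\rho4-O\Big(\frac{\log^2u}u\Big)-o(1).$$
By (9), the right side is at least $\Phi(\rho)-O(u^{-1/2})-o(1)$. Every estimate was uniform in the $k$ orders. Averaging over the sketch, and choosing a pair whose variance is at least the average, proves the theorem. ∎
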